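# Graph approximations to geodesics with a fixed number of neighbours

Claude

*Autonomous unpublished manuscript*

## 0 Introduction

In [1] Bernstein, de Silva, Langford and Tenenbaum analyse the central step of the Isomap algorithm [2]. Data points lie on an unknown submanifold $M^d\subset\mathbb R^n$, and their geodesic distances are estimated by the lengths of shortest paths in a neighbourhood graph. Under the *$K$-rule*, each point is joined to its $K$ nearest neighbours. The convergence theorem of [1] for this rule lets $K$ tend to infinity with the sample size, whereas the experiments in [2] use $K=6$ or $7$.

Here we prove that $K$ does not have to grow. We also determine how large it must be, leaving a single value undecided. Let $K_c(d)$ be the least $K$ for which the $K$-rule, applied to a Poisson process in $\mathbb R^d$, produces an infinite component.

**Fixed-$K$ Convergence Theorem.** *Let $d\ge2$ and $K>K_c(d)$. There is a constant $\kappa=\kappa(K,d)$ with the following property. For every closed connected submanifold $M^d$ and every continuous positive sampling density, the largest component of the graph contains a positive fraction of the data. After a vanishing fraction of its points is discarded,*

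$$\text{graph distance}\ \longrightarrow\ \kappa\times\text{geodesic distance}$$

*uniformly on that component, in probability. If $K<K_c(d)$, almost all pairs of points are at infinite graph distance.*

The constant $\kappa$ depends on neither the manifold nor the density, so it affects only the overall scale. Häggström and Meester [3] proved that $K_c(d)=2$ for large $d$. Thus three neighbours suffice in all high dimensions, and one absolute number of neighbours suffices in every dimension. For surfaces, Balister and Bollobás [4] give $K_c(2)\le11$, with strong numerical evidence that $K_c(2)=3$. On that evidence the theorem covers every $K\ge4$.

Later refinements of [1] treat graphs of growing degree [5, 6], or replace the graph by a reconstruction of the manifold [7, 8]. Power-weighted shortest paths converge to metrics which depend on the density [9]. For large fixed $K$ in the plane, Bagchi and Bansal [10] bound the distortion on part of the infinite component. The closest result is that of Dubin, Gorski and Michelen [11]. They prove Gromov–Hausdorff convergence for the $\epsilon$-rule, with uniform sampling and unweighted edges, throughout the supercritical range. Their constant depends on the mean degree, and their proof uses the established supercritical theory of the $\epsilon$-rule.

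For the $K$-rule, the analogue of the Grimmett–Marstrand theorem [12] has to be proved, and this is most of our work. Adding a point can destroy connections, so the usual correlation inequalities are unavailable. The intensity is irrelevant by scaling, so there is no continuous parameter to increase. We show that one spare neighbour can replace that parameter.

Section 1 sets up the problem. Section 2 describes how to join and cut paths by changing the data. In Section 3 we use the spare neighbour to pass to a model of finite range. Sections 4 and 5 treat Euclidean space and end with Main Theorems A and B. Section 6 proves Main Theorem C, the precise form of the statement above, which also allows a boundary. Section 7 returns to Isomap, and an Appendix proves a geometric lemma from Section 2.

## 1 Nearest-neighbour graphs on Poisson samples

Let $M\subset\mathbb R^n$ be a compact connected smooth submanifold of dimension $d\ge2$, possibly with smooth boundary. Write $d_M$ for its geodesic metric. Let $\alpha>0$ be continuous, with $\int_M\alpha=1$. The data points form a Poisson process with density $N\alpha$.

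We draw an *arrow* $x\to y$ when $y$ is one of the $K$ data points nearest to $x$ in the Euclidean metric. These arrows form the graph $G$. A *path* may follow arrows in either direction, and $d_G(x,y)\in[0,\infty]$ is the least Euclidean length of a path from $x$ to $y$.

The same construction on a homogeneous Poisson process in $\mathbb R^d$ gives a graph $\Gamma_K$. Let $\theta=\theta(K,d)$ be the fraction of its points which lie in infinite components.

**Theorem (Häggström and Meester [3]).** *For $d\ge2$ we have $2\le K_c(d)<\infty$, and $K_c(d)=2$ for large $d$. If $K\ge K_c(d)$, then $\Gamma_K$ almost surely has exactly one infinite component.*

**Convention.** Until Section 6 we work in flat space, with $K>K_c(d)$ fixed; in particular $K\ge3$. Balls $B(x,r)$ are closed, and $A^r$ is the $r$-neighbourhood of $A$. We write "$S\leftrightarrow T$ in $D$" if a path with all vertices in $D$ starts in $S$ and ends in $T$. Constants $c,C>0$ may depend on $d$, $K$ and quantities already fixed. Ties between distances have probability zero and are ignored.

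The *ball* of an arrow $x\to y$ is $B(x,\|x-y\|)$. It contains at most $K+1$ data points. Deleting data points destroys no arrow between the remaining ones, and every arrow it creates has a deleted point in its ball. Also, a point $z$ receives at most $C$ arrows: in a narrow cone with apex $z$, only the $K$ points nearest to $z$ can send one.

We use four standard facts about a Poisson process $\omega$ with intensity measure $\nu$; see [14, Chapters 4 and 18–20].

1. *Mecke's formula.* We have $\mathbb E\sum_{z\in\omega}f(z,\omega-z)=\int\mathbb Ef(z,\omega)\,\nu(dz)$. Hence the expected number of $j$-point subsets of $\omega\cap B$ whose deletion produces an event $F$ is $\Pr(F)\nu(B)^j/j!$. In particular,
$$\Pr(\text{some deletion of points in }B\text{ produces }F)\le e^{\nu(B)}\Pr(F).\tag{1}$$
2. *Russo's formula.* In finite volume, the derivative of $\Pr(F)$ with respect to a constant intensity is $\int[\Pr(\omega+z\in F)-\Pr(\omega\in F)]\,dz$.
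3. *The Poincaré inequality.* $\Pr(F)(1-\Pr(F))\le\int\Pr(1_F(\omega+z)\ne1_F(\omega))\,\nu(dz)$.
4. *The Harris inequality.* Increasing events are positively correlated. We apply this only to an auxiliary process, never to the data.

A binary variable is *pivotal* for an event if changing it changes whether the event holds. For independent variables and an increasing event, Russo's formula says that the derivative in their common parameter is the expected number of pivotal variables.

## 2 Joining and cutting paths

We will need two variations on the graph. First, some data points may be *low*, meaning that they send only $K-1\ge2$ arrows. Second, some arrows may be *discarded*, by a rule which ignores the other data points. We require that if the rule retains an arrow, it retains every shorter arrow from the same point. Paths use only retained arrows. A ball is *clear* if the rule discards no arrow whose ball lies inside it.

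Our first observation is that paths can always be joined by deleting points.

**Joining Lemma.** *Let $\gamma$ be a path ending at $p_0$, let $\gamma'$ be a path starting at $p_j$, and let $p_1,\dots,p_{j-1}$ be data points. Suppose that the balls $B_i=B(p_i,\|p_{i+1}-p_i\|)$, $0\le i<j$, are clear. Then we can delete data points from $\bigcup B_i$ so that some subsequence of $\gamma,p_1,\dots,p_{j-1},\gamma'$, with the same first and last terms, becomes a path.*

**Proof.** Consider all ways of deleting points from $\bigcup B_i$ and choosing a surviving subsequence $\tau$, with the same ends, in which every consecutive pair is either an edge or one of the pairs $(p_i,p_{i+1})$. Minimise the number of terms of $\tau$ plus the number of survivors in $\bigcup B_i$. Then the terms of $\tau$ are distinct, they include all those survivors, and no edge joins two non-consecutive terms.

Suppose that a consecutive pair $(p_i,p_{i+1})$ is not an edge. Then $p_i$ sends arrows to two points in the interior of $B_i$. Both must be next to $p_i$ in $\tau$. Together with $p_{i+1}$, this gives $p_i$ three neighbours in $\tau$, which is impossible. $\square$

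The resulting path is no longer than the polygon $\gamma,p_1,\dots,p_{j-1},\gamma'$. The proof also allows extra edges whose presence depends only on their endpoints.

**Lemma 1.** *Suppose that $B(w,5)$ is clear and that two given data points are connected. We can delete points from $B(w,5)$ so that the two remain connected and at most $C$ points remain in $B(w,4)$.*

**Proof.** Minimise as above. Suppose that a survivor $p\in B(w,4)$ has three others within distance $1$. All four lie on $\tau$, and the two nearest to $p$ are its neighbours in $\tau$. Delete the neighbour which lies between $p$ and the third nearest point $q$ along $\tau$. Then $p\to q$ becomes an arrow, contradicting minimality. So no such $p$ exists, and the bound follows. $\square$

Cutting is harder, because new points tend to create new connections. The proof of the next lemma is in the Appendix.

**Cutting Lemma.** *Suppose that $B(w,4)$ contains at most $j$ data points, where $j\ge1$. The following holds for a set of radii $\rho\in[2,3]$ of measure at least $1/2$. Replace the data in $B(w,\rho)$ by a fresh Poisson sample of intensity $\lambda\in[1,2]$. Then, with probability at least $e^{-Cj}$, any two points outside $B(w,\rho)$ which are connected in the new graph were connected in the old graph by arrows whose balls avoid $B(w,1)$.*

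## 3 The spare neighbour

A *hole* is a unit ball, and it discards every arrow whose ball meets it. The centres of the holes will form an independent Poisson process of intensity $\beta$. We show in this section that $\Gamma_K$ still percolates when we add a few holes and discard all very long arrows. The method of comparing partial derivatives is due to Aizenman and Grimmett [15]. Its use to remove long-range dependence follows Dembin and Severo's treatment of Voronoi percolation [13].

Fix a dyadic grid of cubes of diameter at most $1$, which we call *cells*. We work on a flat torus whose side is a very large power of $2$. The model has the following parameters.

- The data have intensity $\lambda\in[1,2]$, and the holes have intensity $\beta\in(0,1/2]$.
- Each data point is independently *high*, with $K$ arrows, with probability $t\in[1/3,2/3]$. Otherwise it is low.
- Each data point is independently *marked* with probability $u$. Arrows longer than $2r$ are discarded, as are arrows longer than $r$ from unmarked points. Here $r$ is a large power of $2$.

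Let $S,T$ be disjoint unit balls, let $E=\{S\leftrightarrow T\}$, and let $P=\Pr(E)$. Constants in this section do not depend on the parameters, the torus, $S$ or $T$.

Let $\mathrm{Cut}(\Omega)$ be the event that no path from $S$ to $T$ uses only arrows whose balls avoid $\Omega$. It does not depend on the data in $\Omega$. Put

$$J(A)=\int_A\Pr\big(E\cap\mathrm{Cut}(B(w,1))\big)\,dw,$$

$$I(A)=\int_A\Pr(\text{adding a data point at }z\text{ changes }1_E)\,dz.$$

Write $J$ and $I$ for the integrals over the whole torus. Russo's formula gives $\partial_\beta P=-J$.

**Lemma 2.** *If the closed set $\Omega$ is disjoint from $S$, and $j$ cells cover $\partial\Omega$, then $\Pr(E\cap\mathrm{Cut}(\Omega))\le\beta^{-Cj}J(\Omega^1)$.*

**Proof.** We may assume that all these cells meet $\partial\Omega$. Condition on everything except the holes centred in them. Let $q$ and $q'$ be the conditional probabilities of $E$ and $\mathrm{Cut}(\Omega)$. The first event is decreasing in the holes and the second is increasing.

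If each cell contains the centre of a hole, then no path from $S$ can use an arrow whose ball meets $\Omega$. So $1-q\ge(c\beta)^jq'$, by the Harris inequality. By the same inequality, the conditional probability of $E\cap\mathrm{Cut}(\Omega)$ is at most $qq'\le(c\beta)^{-j}q(1-q)$. Now apply the Poincaré inequality. $\square$

The next lemma says that holes can be paid for by increasing $\lambda$ and $t$. An increase in $\lambda$ will cost nothing in the end, since $\Gamma_K$ is scale invariant.

**Lemma 3.** *If $u=0$ and $\beta$ is sufficiently small, then*

$$J\le\beta^{-1/2}\big(\partial_\lambda P+C_1r^d\,\partial_tP\big)+C.$$

**Proof.** We first show that $J\le\beta^{-1/2}I+C$. The points $w$ within distance $8$ of $S\cup T$ contribute at most $C$ to $J$. For any other $w$, we split the event $E\cap\mathrm{Cut}(B(w,1))$ in two.

Suppose that $B(w,4)$ contains at most $j$ data points. Let $q_\rho$ be the conditional probability of $E$ given everything except the data in $B(w,\rho)$. By the Cutting Lemma, $1-q_\rho\ge e^{-Cj}$ for at least half of the radii in $[2,3]$. So this part of the event has probability at most

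$$2\int_2^3\Pr(E,\ 1-q_\rho\ge e^{-Cj})\,d\rho\ \le\ 2e^{Cj}\int_2^3\mathbb E[q_\rho(1-q_\rho)]\,d\rho\ \le\ 4e^{Cj}I(B(w,3)).$$

Suppose instead that there are more than $j$ points. Delete the holes centred in $B(w,6)$ and apply Lemma 1. This removes at least $j-C$ data points and produces $E\cap\mathrm{Cut}(B(w,7))$. By Mecke's formula and Lemma 2, this part has probability at most $(C^j/j!)\beta^{-C}J(B(w,8))$.

Integrating over $w$ gives

$$J\le Ce^{Cj}I+\frac{C^j}{j!}\beta^{-C}J+C.$$

Take $j=\lceil\varepsilon\log(1/\beta)\rceil$, with $\varepsilon$ so small that $e^{Cj}=O(\beta^{-1/3})$. The coefficient of $J$ on the right tends to zero with $\beta$, which proves the first claim.

It remains to show that $I\le\partial_\lambda P+C_1r^d\partial_tP$. Russo's formula gives

$$I=\partial_\lambda P+2\int\Pr(\omega\in E,\ \omega+z\notin E)\,dz.$$

Let $Y$ be the set of data points in $B(z,r)$ which have $z$ among their $K$ nearest neighbours in $\omega+z$. It has at most $C$ elements and depends only on positions. So changing which of its points are high alters probabilities by a bounded factor. Suppose that $\omega\in E$ and $\omega+z\notin E$, and let $\omega^-$ be $\omega$ with all of $Y$ made low.

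If $\omega^-\notin E$, lower the points of $Y$ one at a time. At some stage a point of $B(z,r)$ has a pivotal label. This case contributes at most $Cr^d\partial_tP$ to the integral.

If $\omega^-\in E$, raise the points of $Y$ in $\omega+z$ one at a time. At the end every arrow of $\omega^-$ is present, so at some stage a point of $Y$ has a pivotal label. For each such point there are at most $K$ choices of $z$. By Mecke's formula, this case contributes at most $C\partial_tP$. $\square$

**Lemma 4.** *If $r$ is sufficiently large and $\beta\ge e^{-\sqrt r}$, then $\partial_uP\le e^{-r}(J+1)$.*

**Proof.** A long arrow needs a large, nearly empty region. We will fill that region and cross it along a thin tube. Put $\ell=r/A$ and $\sigma=r/A^2$, where $A$ is a large power of $2$ chosen below. A *cube* will mean a closed cube of the grid of side $\sigma$.

*The empty region.* Suppose that the mark of $x$ is pivotal. With $x$ marked, choose a path $\gamma$ from $S$ to $T$. It uses an arrow from $x$ longer than $r$. Take the union of the balls of those arrows of $\gamma$ which have length at least $\ell$, and let $V$ be its component containing $x$. Let $\Omega$ be the union of the cubes which lie inside one of the balls making up $V$. Let $m$ be the number of these cubes.

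Then $x\in\Omega$, so $\mathrm{Cut}(\Omega)$ holds. The volume satisfies $|\Omega|=m\sigma^d\ge cr^d$, and the cubes of $\Omega$ are connected by steps of length $C\sigma$. Each contains at most $K+1$ data points. For a given $\Omega$, this last event has probability at most $e^{-|\Omega|/2}$.

*The tube.* Assume that $\Omega$ is more than $12\ell$ from $S\cup T$. Follow $\gamma$ from $S$, and stop at the vertex $a$ just before the first arrow whose ball meets $V$. Then $a\notin V$, so that arrow is shorter than $\ell$, and $a$ is within $2\ell$ of $V$. Define $a'$ in the same way from $T$.

Choose points of $V$ within $2\ell$ of $a$ and $a'$. Join them by a shortest chain of intersecting balls of radius $\ell$, each inside one of the balls of $V$. Alternate members of the chain are disjoint, and each contains at least $cA^d$ cubes. So the chain has at most $CmA^{-d}$ members. Following the polygon through their centres, we find cubes $Q_1,\dots,Q_j$ of $\Omega$, with $j\le CmA^{1-d}$ and with consecutive cubes within $C\sigma$ of each other. The first is within $3\ell$ of $a$, and the last is within $3\ell$ of $a'$.

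Let $Z$ be the union of the cubes within $10\ell$ of $Q_1\cup Q_j$ or within $C'\sigma$ of some $Q_i$. Take $C'$ large. Then, for any $p_i\in Q_i$, the balls which the Joining Lemma assigns to $a,p_1,\dots,p_j,a'$ have their $2$-neighbourhoods inside $Z$. We have

$$|Z|\le C(mA^{1-d}\sigma^d+\ell^d)\le C|\Omega|/A.$$

Fix $A$ so that $|Z|\le|\Omega|/12$, $Z\subset\Omega^{11\ell}$, and all those balls have radius at most $r$.

*Filling.* For a given pair $(\Omega,Z)$, let $F$ be the following event: $\mathrm{Cut}(\Omega)$ holds, and there are data points $a,a'$ and cubes $Q_i\subset\Omega$ such that

- $S\leftrightarrow a$ and $a'\leftrightarrow T$ by arrows whose balls avoid $\Omega$;
- for all $p_i\in Q_i$, the joining balls have radius at most $r$ and have their $2$-neighbourhoods inside $Z$.

This event does not depend on the data in $\Omega$. Given $F$, every cube of $\Omega$ is occupied with probability at least $2^{-m}$. In that case, delete the holes contained in $Z$ and apply the Joining Lemma. This produces $E\cap\mathrm{Cut}(\Omega\cup Z)$. By (1) and Lemma 2,

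$$\Pr(F)\le2^me^{3|Z|}\beta^{-Cm\sigma^{d-1}}J(\Omega^{12\ell})\le2^me^{3|\Omega|/8}J(\Omega^{12\ell})$$

for large $r$. So the pair $(\Omega,Z)$ arises from a pivotal mark with probability at most $2^me^{-|\Omega|/8}J(\Omega^{12\ell})$.

*Summation.* Each $\Omega$ accounts for at most $(K+1)m$ points $x$. There are at most $C^m$ pairs $(\Omega,Z)$ with $\Omega$ within $13\ell$ of a given location. For sets $\Omega$ close to $S\cup T$ we simply use the bound $e^{-|\Omega|/2}$. Altogether,

$$\partial_uP\le(J+1)\sum_{m\ge1}C^me^{-m\sigma^d/8}\le e^{-r}(J+1)$$

for large $r$, because $d\ge2$. $\square$

**Proposition 5.** *There are $\lambda$, $R$ and $\beta>0$ with the following property. Construct $\Gamma_K$ at intensity $\lambda$, add holes of intensity $\beta$, and discard all arrows longer than $R$. The resulting graph $H$ has an infinite component with positive probability.*

**Proof.** Put $\beta_r=r^{-2d-2}$. We change the parameters in stages, indexed by decreasing powers of two $r$ and ending at $r=R$. Stage $r$ begins with $\beta=\beta_{2r}$ and with cutoff $2r$ at every point.

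First increase $\beta$ to $2\beta_r$, while increasing $\lambda$ and $t$ according to

$$d\lambda=\beta^{-1/2}d\beta,\qquad dt=C_1(2r)^d\beta^{-1/2}d\beta.$$

By Lemma 3, $P$ falls by at most $C\beta_r$. Each of $\lambda$ and $t$ increases by at most $C/r$. The model is now the one with parameters $r$ and $u=1$. Next, decrease $u$ to $0$ and $\beta$ to $\beta_r$, both at constant speed. By Lemma 4, $P$ falls by at most $e^{-r}$.

All these changes are summable. Define the values of $(\lambda,t)$ at the beginning of stage $r$ to be $(1,1/3)$ plus the increments of all stages with larger index. For large $R$ the parameters stay in their permitted ranges. Their final values do not depend on the stage at which we start.

Since $K-1\ge K_c$, the graph $\Gamma_{K-1}$ has a unique infinite component. By mixing, there is $c_0>0$ such that it connects any two sufficiently distant unit balls $S,T$ with probability greater than $c_0$. Given $S$ and $T$, it does so within some bounded region with probability greater than $c_0$. By continuity, $P>c_0$ at the beginning of a stage with very large index, on a still larger torus.

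If $R$ is large, we therefore end with $P\ge c_0/2$. The final model has finite range, and $S,T$ may be arbitrarily far apart. So in $\mathbb R^d$ it connects a unit ball to infinity with probability at least $c_0/2$. Making every point high only adds arrows. $\square$

## 4 Long connections in bounded regions

An infinite component might, in principle, join distant points only by enormous detours. We rule this out by adapting the exploration of Grimmett and Marstrand [12], without seeds, as in [16]. A sharp threshold argument replaces the missing correlation inequality; related uses of that idea appear in [17, 18].

Fix $\lambda,R,\beta$ from Proposition 5. In this section, $A^L$ denotes the union of the cells within distance $L$ of $A$. Call a cell *blocked* if it contains the centre of a hole. This happens independently for each cell, with some probability $b\in(0,1/2]$.

For $\rho\ge2R$ and $0<s<1$, define a graph $H(\rho,s)$ as follows. Keep those arrows of $\Gamma_K$ which have length at most $R$ and whose balls meet no blocked cell. Make each cell $v$ a *hub* independently with probability $s$. A hub joins all pairs of data points in its *range* $v^\rho$. A hole covers the cell containing its centre, so $H(\rho,s)\supset H$.

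Let $U(x,m,\ell)$ be the event that all data points of $B(x,m)$ which are connected to the outside of $B(x,\ell)$ are connected to each other in $B(x,\ell)$.

**Lemma 6.** *The graph $H(\rho,s)$ almost surely has exactly one infinite component. For fixed $m$, both in this graph and in $\Gamma_K$, we have $\Pr(U(x,m,\ell))\to1$ as $\ell\to\infty$, uniformly in $x$.*

**Proof.** The model is ergodic under translations of the grid, and its edges have bounded length. Given everything outside a box, there is a positive probability that every cell of the box is a non-empty hub. This change connects all points in the ranges of those cells, and preserves the graph on the other points and their attachments to that set. So the argument of Burton and Keane [19] applies.

Indeed, merging components shows that their number is $1$ or $\infty$. In the second case, merging three of them gives trifurcation boxes with positive density. This is impossible, since the number of disjoint trifurcations in a large region is bounded by the number of data points near its boundary. The last assertion follows from uniqueness, because a bounded set contains finitely many data points. $\square$

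We use the influence inequality of Bourgain, Kahn, Kalai, Katznelson and Linial, in the form given in [20, Theorem 2.3]. Let $F$ be an event in a finite power of any probability space. Let $I_v$ be the probability that the coordinates other than $v$ leave $F$ undecided. Then

$$\sum_vI_v\ge c\Pr(F)(1-\Pr(F))\log\big(1/\max_vI_v\big).\tag{2}$$

**Boosting Lemma.** *Given $\rho$, $0<s_0<s_1<1$ and $\delta>0$, there is $L$ with the following property. Let $S,T,D$ be finite unions of cells, with $\mathrm{dist}(S,T)>3L$. If $S\leftrightarrow T$ in $D$ with probability at least $\delta$ in $H(\rho,s_0)$, then $S^L\leftrightarrow T^L$ in $D^L$ with probability at least $1-\delta$ in $H(\rho,s_1)$.*

**Proof.** Let $L=3\ell^2$, with $\ell$ a large integer. For $0\le j\le\ell$, thicken the three sets by $3j\ell$ to obtain $S_j,T_j,D_j$. Let $E_j=\{S_j\leftrightarrow T_j\text{ in }D_j\}$. If the conclusion fails, then $\delta\le\Pr_s(E_j)\le1-\delta$ for all $j$ and all $s\in[s_0,s_1]$.

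We apply (2) with one coordinate for each cell. Suppose that the cells other than $v$ leave $E_j$ undecided. Make $v$ blocked and non-empty. If we switch off all hubs whose range contains $v$, then $E_j$ fails. If we switch them all on, then $E_j$ holds: the hub at $v$ replaces every arrow whose ball meets $v$, and one data point in $v$ can stand in for any others. Switching them one at a time, we obtain

$$I_v\le C\sum_{v'\subset v^\rho}\Pr{}_s(\text{the hub at }v'\text{ is pivotal for }E_j).\tag{3}$$

Now suppose that a hub with centre $x$ is off and pivotal. Its range contains points $a,a'$ with $S_j\leftrightarrow a$ and $a'\leftrightarrow T_j$ in $D_j$. If $S_j$ or $T_j$ meets $B(x,\ell)$, then $E_{j+1}$ holds. Otherwise $U(x,\rho+2,\ell)$ implies $E_{j+1}$. Write $\varepsilon(s,\ell)$ for the probability that this uniqueness event fails. Then

$$\max_vI_v\le C\big(\Pr{}_s(E_{j+1}\setminus E_j)+\varepsilon(s,\ell)\big).$$

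For at least half of the indices $j<\ell$, we have $\Pr_s(E_{j+1}\setminus E_j)\le2/\ell$. By (2), (3) and Russo's formula,

$$\frac d{ds}\,\frac1\ell\sum_{j<\ell}\Pr{}_s(E_j)\ \ge\ c\delta^2\log^+\frac1{C(1/\ell+\varepsilon(s,\ell))}.$$

The integral of the left side over $[s_0,s_1]$ is at most $1$. That of the right side tends to infinity with $\ell$, by Lemma 6 and Fatou's lemma. This is a contradiction for large $\ell$. $\square$

**Proposition 7.** *There is $\rho_1$ with the following property. For every $s\in(0,1/2)$ there are $m_1$, $c>0$ and arbitrarily large $L$ such that, in $H(\rho_1,s)$,*

$$\Pr\big(B(0,m_1)\leftrightarrow B(Le_1,m_1)\text{ in }B(0,2L)\big)\ge c.$$

**Proof.** Let $H'=H(2R,s/2)$.

*Aiming.* Given $\delta>0$, we claim that there is $k$ such that the following holds for every $m$ and all sufficiently large $\ell=\|x-y\|$. If $A_0\subset B(x,m)$ is a union of $k$ cells, then in $H'$

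$$\Pr\big(A_0\leftrightarrow B(y,\ell/10)\text{ in }B(x,2\ell)\big)\ge1-\delta.\tag{4}$$

With probability bounded below, $H$ has a path in $B(x,\ell)$ from $B(x,1)$ to within $R$ of the boundary. A bounded number of balls of radius $\ell/20$, centred on the boundary, cover that layer. Since $H$ is rotation invariant, each such ball is reached with probability at least $c$. The Boosting Lemma gives $m'\ge m$ such that, in $H'$, we have $B(x,m')\leftrightarrow B(y,\ell/10)$ in $B(x,2\ell)$ with probability at least $1-\delta/3$.

The events that individual cells meet the infinite component of $H'$ have equal positive probability, and their covariances tend to zero with distance. By Chebyshev's inequality, any $k$ cells meet that component with probability at least $1-\delta/3$, if $k$ is large. The event $U(x,m',\ell/2)$ now gives (4).

*Exploration.* Consider the planar lattice $\Delta\mathbb Z^2\subset\mathbb R^d$, with $\Delta$ large. Let $C_0$ bound the number of its directed edges which start within $4\Delta$ of any one point. This is an absolute constant. Put

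$$\rho_1=31R(C_0+1),\qquad\varepsilon=s/2C_0.$$

For a directed edge $zz'$, let $D$ be the union of the cells meeting $B(z,3\Delta)$. Make each cell of $D$ a *beacon* for $zz'$, independently with probability $\varepsilon$. Beacons act as hubs of range $\rho_1$. The graph $H'$, with all beacons added, can be coupled to lie inside $H(\rho_1,s)$.

We grow a set $\mathcal A$ of cells and a set $\mathcal C$ of data points. Initially $\mathcal A$ is a connected set of $k$ cells at the origin. We condition on all of them being non-empty, and let $\mathcal C$ consist of their points. At all times, the revealed cells are those of $\Lambda=\mathcal A^{10R}$. They determine all edges of $H'$ at points of $\mathcal C$.

A *trial* along $zz'$ may be made when $\mathcal A$ meets $B(z,\Delta/4)$. It has two parts.

1. Add to $\mathcal A$ every beacon for $zz'$ which is within $30R$ of the current $\mathcal A$, and add its data points to $\mathcal C$.
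2. As long as an edge of $H'$ joins $\mathcal C$ to a new point of $D$, add that point to $\mathcal C$ and its cell to $\mathcal A$.

The trial *succeeds* if $\mathcal A$ then meets $B(z',\Delta/4)$. Each edge is tried at most once.

A cell of $\mathcal A$ containing no point of $\mathcal C$ is an empty beacon. It lies within $30R$ of a cell which was in $\mathcal A$ before its trial. Tracing backwards, we meet at most $C_0$ empty beacons, since they come from distinct nearby trials. So every beacon used has an earlier point of $\mathcal C$ in its range. It follows that all of $\mathcal C$ is connected to the initial cells.

*Success probability.* We show that each trial succeeds with conditional probability at least $0.99$. Choose $x\in\mathcal A\cap B(z,\Delta/4)$. The set $\mathcal A$ is connected by steps of length $30R$, so it contains $k$ cells in $B(x,32Rk)$. Let $T$ be the union of the cells meeting $B(z',\Delta/8)$. If $T$ meets $\Lambda$, the trial succeeds automatically, so assume that it does not.

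Let $O$ be the subgraph of $H'$ formed by the arrows whose balls avoid $\Lambda$ and the hubs whose ranges avoid $\Lambda$. Its law is unaffected by what has been revealed. Let $W$ be the set of cells within $10R$ of $\Lambda$ which contain a point connected to $T$ in $D$ by edges of $O$.

To estimate $|W|$, fix $\mathcal A$ and consider an unconditioned copy of $H'$. Given $O$, the following has probability at least $c^{|W|}$: every cell of $\Lambda$ within $10R$ of $W$ is blocked, and every hub whose range meets both $\Lambda$ and $W$ is off. In that case $T$ is not connected to $\mathcal A$ in $D$. By (4),

$$\Pr(|W|<j)\le\delta c^{-j}.$$

The trial succeeds if any cell of $W$ is a beacon for $zz'$. So it fails with conditional probability at most $\delta c^{-j}+(1-\varepsilon)^j$. Choose $j$, then $\delta$, then $k$, and finally $\Delta$, so that this is at most $0.01$.

Let $L\ge10\Delta$ be a multiple of $\Delta$. Explore the square $[-L,L]^2$, making trials from reached sites to unreached ones. The reached set dominates the cluster of the origin in bond percolation with parameter $0.99$. By the Peierls argument it contains $Le_1$ with probability bounded below. The exploration stays inside $B(0,2L)$, and the proposition follows. $\square$

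It remains to remove the hubs.

**Main Theorem A.** *Let $K>K_c(d)$ and $\delta>0$. There is $m$ such that, for arbitrarily large $L$, the graph $\Gamma_K$ satisfies*

$$\Pr\big(B(0,m)\leftrightarrow B(Le_1,m)\text{ in }B(0,3L)\big)\ge1-\delta.$$

**Proof.** Consider the model with no length cutoff, with blocking probability $b'\le b$, and with hubs of range $\rho_1$ and probability $s'\le1/2$. Let $P$ be the probability of the event $E$ in the statement. We claim that

$$\partial_{s'}P\le-C_2\,\partial_{b'}P,\tag{5}$$

where $C_2\ge1$ is independent of $b'$, $s'$, $m$ and $L$.

Suppose that a hub is off and pivotal. Its range contains points $a,a'$ connected in $B(0,3L)$ to the two end balls. Unblock the cells meeting $B(a,\|a-a'\|)$, and apply the Joining Lemma to produce $E$. Make these changes one at a time, and stop when $E$ first holds.

The last change either unblocked a cell or deleted a point. In the second case every new arrow has that point in its ball. In both cases, blocking the cell concerned destroys $E$. By (1), the probability that the hub is pivotal is at most $C$ times the probability that a nearby blocking variable is pivotal. Summing over hubs proves (5).

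Take $s=b/2C_2$. By Proposition 7 and the Boosting Lemma, $P\ge1-\delta$ at $(b',s')=(b,2s)$, for a suitable $m$ and arbitrarily large $L$. By (5), $P$ does not decrease along the segment from there to $(0,0)$. At $(0,0)$ the model is $\Gamma_K$, and its intensity is immaterial by scaling. $\square$

## 5 The stretch constant

We now work with $\Gamma_K$ at unit intensity, and write $d_G$ for its graph distance. We begin with some standard consequences of the Peierls argument; compare [22].

Suppose that sites of $\mathbb Z^d$ are *good* or *bad*, with a fixed range of dependence, and that each is bad with probability at most $\delta$. Clusters of bad sites are formed using diagonal as well as ordinary adjacency. A site is *free* if it neither belongs to a bad cluster nor is separated from infinity by one.

**Lemma 8.** *The following hold for small $\delta$.*

1. *Two sites at distance $j$ on a coordinate line are, with probability $1-o_\delta(1)$, free and joined by a path of good sites with at most $(1+o_\delta(1))j$ steps.*
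2. *With probability $1-O(L^{-10})$, all bad clusters meeting or enclosing a site of $B(0,L)$ have at most $\log^2L$ sites; any two free sites $z,z'\in B(0,L)$ are joined by a good path with at most $C(\|z-z'\|+\log^2L)$ steps; and every lattice path in $B(0,L)$ of diameter $j\ge\log^3L$ contains at least $cj$ free sites.*

**Proof.** Any $j$ given sites are all bad with probability at most $\delta^{cj}$. At most $C^j$ diagonally connected sets of size $j$ contain a given site. So bad clusters have exponential tails and mean size $o_\delta(1)$. For the same reason, with probability $1-O(L^{-10})$, every such set which meets $B(0,2L)$ and has at least $\log^2L$ sites is at least half good.

The outer boundary of a bad cluster is a connected set of good sites [21]. We can therefore divert a lattice path between free sites around the clusters it meets, at a cost proportional to their total size. Markov's inequality now gives part 1. The half-good property, applied to the path together with these clusters, gives the distance bound in part 2.

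For the last assertion, replace the non-free sites of the path by the outermost bad clusters containing or enclosing them. The result is diagonally connected and has at least $cj$ sites. Its good sites are free sites of the path. $\square$

Call $z\in\Delta\mathbb Z^d$ *good* if:

1. every ball of radius $\Delta/100$ centred in $B(z,50d\Delta)$ contains at least $K+2$ data points, and $B(z,3\Delta)$ contains at most twice its expected number;
2. $B(z,m_0)\leftrightarrow B(z',m_0)$ in $B(z,3\Delta)$ for each neighbouring site $z'$;
3. $U(z,m_0,\Delta/2)$ holds.

The first condition forces nearby arrows to be shorter than $\Delta/100$. So goodness depends only on the data in $B(z,51d\Delta)$. By Main Theorem A and Lemma 6, we can fix $m_0$ and $\Delta>2m_0$ so that Lemma 8 applies.

The *anchor* of a good site $z$ is the point nearest to $z$ among the data points of $B(z,m_0)$ connected to the outside of $B(z,\Delta/2)$. Anchors of neighbouring good sites are at graph distance at most $C$. In particular, anchors of free sites belong to the infinite component.

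Following Garet and Marchand [23], list the free sites $z_0,z_1,\dots$ on the positive first axis, and let $a_0,a_1,\dots$ be their anchors. The array $d_G(a_i,a_j)$ is subadditive. Conditionally on the origin being free, it is stationary and ergodic under the induced shift. It is integrable by Lemma 8. Kingman's theorem gives a constant $\kappa\in[1,\infty)$ such that

$$d_G(a_0,a_i)/\|z_i\|\to\kappa\quad\text{almost surely.}$$

For $y$ on the axis, consider the graph distances from the points of the infinite component in $B(y,m)$ to the next anchor $a_i$. Their maximum is finite by uniqueness, and tight uniformly in $y$ by stationarity. Finite components meeting $B(y,m)$ have tight diameters. Hence, for fixed $m$ and $\eta>0$, as $L\to\infty$,

$$\Pr\Big(\exists\,x\in B(0,m),\ y\in B(Le_1,m):\ \eta L<|d_G(x,y)-\kappa L|<\infty\Big)\to0.\tag{6}$$

This is not yet enough for a manifold. We must also exclude short paths between exceptional points, which may be poorly attached to the anchors. We do so by counting local modifications, in the spirit of the gluing argument of [24].

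**Main Theorem B.** *Let $K>K_c(d)$ and let $\eta,\delta>0$. The constant $\kappa=\kappa(K,d)$ has the following properties.*

1. *There is $m$ such that, for all large $L$, with probability at least $1-\delta$ some path from $B(0,m)$ to $B(Le_1,m)$ has length at most $(\kappa+\eta)L$.*
2. *For all small $\zeta>0$, with probability tending to $1$ as $L\to\infty$, every path from $B(0,\zeta L)$ to the outside of $B(0,L)$ has length at least $(\kappa-\eta)L$.*

**Proof.** Part 1 follows from (6), since a large ball meets the infinite component with high probability.

For part 2, note that with high probability all edges meeting $B(0,L)$ are shorter than $\zeta L$. Cover the sphere by finitely many balls and use rotation invariance. It is then enough to show that $\Pr(E_0)\to0$, where $y=Le_1$ and

$$\begin{aligned}
E_0&=\{B(0,2\zeta L)\leftrightarrow B(y,2\zeta L)\text{ by a path of length}\le(\kappa-\eta)L\},\\
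E_1&=\{B(0,m)\leftrightarrow B(y,2\zeta L)\text{ by a path of length}\le(\kappa-2\eta/3)L\},\\
E_2&=\{B(0,m)\leftrightarrow B(y,m)\text{ by a path of length}\le(\kappa-\eta/3)L\}.
\end{aligned}$$

Let $F$ be the event that part 2 of Lemma 8 holds in $B(0,2L)$, and that both $B(0,m)$ and $B(y,m)$ contain anchors of free sites. Then $\Pr(F^c)\le\varepsilon(m)+o(1)$, where $\varepsilon(m)\to0$.

On $F\cap E_0\setminus E_1$, a path witnessing $E_0$ passes within $\sqrt d\,\Delta$ of at least $c\zeta L$ free sites $z\in B(0,4\zeta L)$. For each such $z$, it has a vertex within $2\sqrt d\,\Delta$ of the anchor. That anchor is at graph distance at most $C\zeta L$ from $B(0,m)$. Choose $\zeta$ so that $C\zeta<\eta/4$. The Joining Lemma then produces $E_1$ by deleting points in $B(z,3\sqrt d\,\Delta)$.

The arrows created are shorter than $10\sqrt d\,\Delta$. Otherwise their balls would contain an untouched ball from the first condition of goodness. Every witness for $E_1$ must use a new arrow. So we have produced the event $F_z$ that $E_1$ holds and all its witnesses have a vertex in $B(z,50d\Delta)$.

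A witness has length at most $\kappa L$, so at most $CL$ of the events $F_z$ hold at once. By (1),

$$c\zeta L\,\Pr(F\cap E_0\setminus E_1)\le C\sum_z\Pr(F_z)\le CL\Pr(E_1).$$

The same argument at the other end bounds $\Pr(F\cap E_1\setminus E_2)$ in terms of $\Pr(E_2)$. Thus

$$\Pr(E_0)\le C_\zeta\big(\Pr(E_2)+\Pr(F^c)\big),$$

with $C_\zeta$ independent of $m$. Let $L\to\infty$, using (6), and then let $m\to\infty$. $\square$

## 6 Extending Main Theorem B to submanifolds

We return to $M$, and balls are now geodesic balls. Put $h=N^{-1/d}$ and $h(p)=(N\alpha(p))^{-1/d}$. The next lemma explains why the density disappears from the limit: locally it changes only the unit of length.

**Lemma 9.** *Fix $L$ and a compact set $M_0$ in the interior of $M$. For $p\in M_0$, read the data in $B(p,4Lh(p))$ in normal coordinates, and rescale by $1/h(p)$. They can be coupled with a unit Poisson process so that, with probability tending to $1$ uniformly in $p$, the points agree, and so do the arrows between points of $B(0,L)$. Lengths correspond up to a factor $h(p)(1+o(1))$.*

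**Proof.** The rescaled density tends uniformly to $1$, which gives the coupling of the points. Since $M$ is smooth and embedded, ambient and geodesic distances near $p$ agree with coordinate distances up to a factor $1+o(1)$. No other part of $M$ comes within $O(h)$ of $p$. The arrows are determined by finitely many comparisons of distances, and ties have probability zero. $\square$

With probability tending to $1$, every edge of $G$ has length $o(1)$, and we assume this from now on. Replacing edges by shortest arcs in $M$ then changes lengths by a factor $1+o(1)$.

Call a region *$\varepsilon$-filled* if every ball of radius $\varepsilon$ centred in it contains at least $K+2$ data points. An edge whose arc passes at least $3\varepsilon$ inside such a region is shorter than $3\varepsilon$. Otherwise its ball would contain one of these small balls. This observation makes the events below depend only on nearby data.

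To allow for the boundary, define

$$\hat d_M(x,y)=\min\{d_M(x,y),\ d_M(x,\partial M)+d_M(y,\partial M)\}.$$

If $M$ has no boundary, then $\hat d_M=d_M$.

**Main Theorem C.** *Let $M$ and $\alpha$ be as in Section 1, let $K>K_c(d)$ be fixed, and let $\eta>0$. Then $\theta>0$, and the following hold with probability tending to $1$ as $N\to\infty$.*

1. *For all data points $x,y$ we have $d_G(x,y)\ge\kappa\,\hat d_M(x,y)-\eta$.*
2. *There is a set $X'$ of at least $(\theta-\eta)N$ data points such that $d_G(x,y)\le\kappa\,d_M(x,y)+\eta$ for all $x,y\in X'$.*
3. *No component of $G$ has more than $(\theta+\eta)N$ points.*

*If $K<K_c(d)$, then part 3 holds with $\theta=0$.*

**Proof.** It is enough to obtain errors $O(\eta)$.

*The lower bound.* Let $M_0$ consist of the points at distance at least $\eta$ from $\partial M$. Regard graph paths as curves in $M$. We show that any piece of such a curve which lies in $M_0$, with ends $x$ and $y$, has length at least $\kappa d_M(x,y)-O(\eta)$. For a path which leaves $M_0$, we apply this to its initial and final pieces, and part 1 follows.

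Let $h_-=\min_ph(p)$ and $R_p=Lh(p)$. Choose a maximal $\zeta Lh_-$-separated net in $M_0$. Call a net point $p$ *good* if:

- $B(p,3R_p)$ is $\zeta R_p$-filled;
- every path in $B(p,2R_p)$ from $B(p,4\zeta R_p)$ to the outside of $B(p,(1-3\zeta)R_p)$ has length at least $(\kappa-2\eta)R_p$.

This depends only on the data in $B(p,7R_p)$. Fix a small $\zeta<\eta$. By Main Theorem B and Lemma 9, the probability of being bad is below any prescribed $\delta$ if first $L$ and then $N$ are large.

Given a curve, put $v_0=x$. Choose a net point $p_i$ within $\zeta Lh_-$ of $v_i$, and let $v_{i+1}$ be the last point of the curve in $B(p_i,R_{p_i})$. Stop on reaching $y$. Then

$$d_M(v_i,v_{i+1})\le(1+\zeta)R_{p_i}.$$

If $p_i$ is good and is not the last centre, the curve from $v_i$ to $v_{i+1}$ has length at least $(\kappa-2\eta)R_{p_i}$.

The points $p_i$ are $Lh_-/2$-separated, and consecutive ones are within $CLh$. There are at most $C_\zeta^j$ such sequences of length $j$ from a given start. Each has more than $\eta j$ bad terms with probability at most $2^j\delta^{c\eta j}$, because a fixed fraction of any set of its terms are independent. Take $\delta$ small. With probability tending to $1$, every such sequence then has at most $\eta j+\log^2N$ bad terms. So the curve has length at least

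$$(\kappa-O(\eta))\sum_iR_{p_i}-o(1)\ \ge\ \kappa d_M(x,y)-O(\eta).$$

*Component sizes.* Put $\ell=Lh$. Call a data point *active* if it is connected to a point at distance at least $\ell/4$. Up to an arbitrarily small probability, this property is determined by the data within distance $O(h)$. So Lemma 9 and Chebyshev's inequality apply. Given $\delta$, if $L$ is large, the number of active points in any fixed ball $B$ is within $\delta N$ of $\theta N\int_B\alpha$, with probability tending to $1$.

A component containing an inactive point has diameter at most $\ell/2$, and so has $o(N)$ points. This proves part 3 for every $K$.

*The upper bound.* Call a pair of active points *poor* if $d_G>\kappa d_M+C\eta$, for a suitable constant $C$. We claim that the expected number of poor pairs is at most $\delta N^2$, if $L$ and then $N$ are large.

Fix distinct interior points $p,q$. Join them by a simple smooth interior curve of length at most $d_M(p,q)+\eta$. Extend it to a two-dimensional ribbon, parametrised so that the differential is isometric along the curve. On the ribbon lay a square grid of spacing $(1+o(1))\ell$, containing $p$ and $q$, and extending $2\log^2N$ steps to either side. Call a grid point $z$ *good* if:

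- $B(z,3\ell)$ is $\ell/100$-filled;
- for each neighbour $z'$, a path of length at most $(\kappa+\eta)\ell$ joins $B(z,mh)$ to $B(z',mh)$;
- any two active points of $B(z,mh)$ are at graph distance at most $\eta\ell$.

The range of dependence, measured in grid steps, is bounded independently of $m$ and $L$. The probability of being good is arbitrarily close to $1$ if $m$, $L$ and $N$ are successively large. This follows from Lemma 9, Main Theorem B and uniqueness of the infinite component. The choice of $m$ and $L$ does not depend on $p,q$.

Apply Lemma 8 in two dimensions, declaring sites outside the strip good. With probability close to $1$, it gives a nearly straight good path from $p$ to $q$ inside the strip. The ends of the graph paths between neighbouring sites are active, so these paths can be concatenated at cost $\eta\ell$ per site. Hence $B(p,h)\times B(q,h)$ contains no poor pair.

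The numbers of data points in these two balls have bounded moments. So the expected number of poor pairs between them is as small as we please. Integrating over $p$ and $q$, with Fatou's lemma, proves the claim.

Let $X'$ consist of the active points which belong to fewer than $\delta^{1/3}N$ poor pairs. By Markov's inequality, with probability at least $1-\delta^{1/3}$ this omits at most $2\delta^{1/3}N$ active points. Cover $M$ by finitely many balls of radius $\eta$. If $\delta$ is small, each contains more than $2\delta^{1/3}N$ active points, with probability tending to $1$.

Given $x,y\in X'$, we can therefore find an active point $z$ within $2\eta$ of $y$ which forms a poor pair with neither. Then

$$d_G(x,y)\le d_G(x,z)+d_G(z,y)\le\kappa d_M(x,y)+O(\eta).$$

Since $\delta$ is arbitrary, this proves part 2. $\square$

## 7 Concluding Remarks

On a closed manifold, Main Theorem C says that a graph with at most $K$ edges per data point recovers the whole geodesic metric up to a universal scale. The graph may be disconnected, and individual short distances may be badly distorted. These errors average to the same factor in every place and every direction.

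Suppose that $M$ is isometric to a smooth convex domain. Consider a ball whose radius is at most half the distance from its centre to $\partial M$. On this ball $\hat d_M=d_M$. The last step of Isomap, classical multidimensional scaling, is continuous in its input [1, Section 6]. Applied to any fixed number of points of $X'$ in the ball, it therefore recovers their original coordinates in the limit, up to a rigid motion and the factor $\kappa$.

We make no claim that the same factor holds along the boundary. Arrows are longer there, and we expect that they can provide a shortcut.

Three other matters remain open. The proof gives no rate of convergence. It gives no upper bound for the $o(N)$ exceptional points of the largest component. Finally, it does not decide the case $K=K_c(d)$, where no spare neighbour is available and we cannot exclude that the graph is exactly critical.

## References

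[1] M. Bernstein, V. de Silva, J. C. Langford, J. B. Tenenbaum (2001). Graph approximations to geodesics on embedded manifolds. Technical report.

[2] J. B. Tenenbaum, V. de Silva, J. C. Langford (2000). A global geometric framework for nonlinear dimensionality reduction. *Science* **290**, 2319–2323.

[3] O. Häggström, R. Meester (1996). Nearest neighbor and hard sphere models in continuum percolation. *Random Structures and Algorithms* **9**, 295–315.

[4] P. Balister, B. Bollobás. Percolation in the $k$-nearest neighbor graph. Manuscript.

[5] M. Alamgir, U. von Luxburg (2012). Shortest path distance in random $k$-nearest neighbor graphs. arXiv:1206.6381.

[6] E. Arias-Castro, T. Le Gouic (2017). Unconstrained and curvature-constrained shortest-path distances and their approximation. arXiv:1706.09441.

[7] E. Arias-Castro, P. A. Chau (2020). Minimax estimation of distances on a surface and minimax manifold learning in the isometric-to-convex setting. arXiv:2011.12478.

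[8] E. Aamari, C. Berenfeld, C. Levrard (2022). Optimal reach estimation and metric learning. arXiv:2207.06074.

[9] P. Groisman, M. Jonckheere, F. Sapienza (2018). Nonhomogeneous Euclidean first-passage percolation and distance learning. arXiv:1810.09398.

[10] A. Bagchi, S. Bansal (2008). On the metric distortion of nearest-neighbour graphs on random point sets. arXiv:0804.3784.

[11] K. Dubin, C. Gorski, M. Michelen (2026). The geometry of the giant component of random geometric graphs. arXiv:2606.01627.

[12] G. R. Grimmett, J. M. Marstrand (1990). The supercritical phase of percolation is well behaved. *Proc. Roy. Soc. London A* **430**, 439–457.

[13] B. Dembin, F. Severo (2023). Supercritical sharpness for Voronoi percolation. arXiv:2311.00555.

[14] G. Last, M. Penrose (2017). *Lectures on the Poisson Process.* Cambridge University Press.

[15] M. Aizenman, G. R. Grimmett (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Stat. Phys.* **63**, 817–835.

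[16] S. Martineau, V. Tassion (2017). Locality of percolation for abelian Cayley graphs. *Ann. Probab.* **45**, 1247–1277.

[17] S. Muirhead, A. Rivera, H. Vanneuville, with L. Köhler-Schindler (2020). The phase transition for planar Gaussian percolation models without FKG. arXiv:2010.11770.

[18] H. Duminil-Copin, G. Kozma, V. Tassion (2019). Upper bounds on the percolation correlation length. arXiv:1902.03207.

[19] R. M. Burton, M. Keane (1989). Density and uniqueness in percolation. *Comm. Math. Phys.* **121**, 501–505.

[20] G. R. Grimmett, S. Janson, J. R. Norris (2012). Influence in product spaces. arXiv:1207.1780.

[21] Á. Timár (2013). Boundary-connectivity via graph theory. *Proc. Amer. Math. Soc.* **141**, 475–480.

[22] P. Antal, A. Pisztora (1996). On the chemical distance for supercritical Bernoulli percolation. *Ann. Probab.* **24**, 1036–1048.

[23] O. Garet, R. Marchand (2004). Asymptotic shape for the chemical distance and first-passage percolation on the infinite Bernoulli cluster. *ESAIM Probab. Stat.* **8**, 169–199.

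[24] H. Duminil-Copin, V. Sidoravicius, V. Tassion (2016). Absence of infinite cluster for critical Bernoulli percolation on slabs. *Comm. Pure Appl. Math.* **69**, 1397–1411.

## Appendix: Proof of the Cutting Lemma

We line the sphere $\Sigma=\partial B(w,\rho)$ with tiny clumps of $K+1$ points. The clumps send no arrows to the outside. They will be so closely spaced that two outside points which point to the same clump are already joined.

Let $X$ be the old data set, and put $\eta=10^{-3}$.

*Choice of radius.* Write $g(y)=\mathrm{dist}(y,\Sigma)$. Since $\log^2$ is locally integrable, Markov's inequality shows that at least half of the radii $\rho\in[2,3]$ satisfy

$$\sum_{y\in X\cap B(w,4)}\log^2(4/g(y))\le Cj.\tag{7}$$

Fix such a radius.

*The clumps.* For $x\in\Sigma$, put $f(x)=\min\{1,\mathrm{dist}(x,X)\}$. This function is $1$-Lipschitz and positive. Choose a maximal set of centres $c_i\in\Sigma$ subject to

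$$\|c_i-c_{i'}\|\ge\eta\min\{f(c_i),f(c_{i'})\}\qquad(i\ne i').$$

By the Lipschitz property, these distances are also at least $\frac\eta2\max\{f(c_i),f(c_{i'})\}$.

There are at most $C$ centres with $f>1/2$. A centre with $2^{-k-1}<f\le2^{-k}$, where $k\ge1$, is within $2^{-k}$ of a point $y\in X\cap B(w,4)$ with $g(y)\le2^{-k}$. Each such $y$ accounts for at most $C$ centres at that scale. By (7),

$$\sum_i\big(1+\log(1/f(c_i))\big)\le Cj.\tag{8}$$

The sets $B(c_i,\eta^2f(c_i))\cap B(w,\rho)$ are disjoint and have volumes at least $cf(c_i)^d$. Require the fresh sample to have exactly $K+1$ points in each of them, and no other points. By (8), this has probability at least $e^{-Cj}$.

The diameter of each clump is less than its distance to all other data points. So arrows from a clump stay inside it. By maximality, every $x\in\Sigma$ has a whole clump within distance $2\eta f(x)$.

*Arrows between outside points.* Let $y$ be a data point outside $B(w,\rho)$. Let $p$ be either an old data point inside $B(w,\rho)$ or any point of $B(w,1)$. The segment $yp$ crosses $\Sigma$ at a point $x$ with $\|x-p\|\ge f(x)$. So a whole clump is strictly closer to $y$ than $p$ is, and $p$ cannot lie in the ball of a new arrow from $y$.

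It follows that every arrow between outside points in the new graph was an arrow of the old graph, and that its ball avoids $B(w,1)$.

*Arrows into a clump.* Suppose that an outside point $y$ points into the clump with centre $c_i$. Put $\ell=\|y-c_i\|$ and $g=g(y)\le\ell$. At the radial projection of $y$ onto $\Sigma$ we have $f\le\min\{1,g\}$. So the arrow has length at most $g+2\eta\min\{1,g\}$. Since $f(c_i)\le\min\{1,\ell\}$, we obtain

$$\ell-g\le3\eta\min\{1,\ell\}.$$

Let $\phi$ be the angle between $y-c_i$ and the outward normal at $c_i$. The cosine rule gives $(\rho+g)^2=\rho^2+\ell^2+2\rho\ell\cos\phi$. Hence

$$1-\cos\phi=\frac{(\ell-g)(2\rho+\ell+g)}{2\rho\ell}\le(\ell-g)\Big(\frac1\ell+\frac1\rho\Big)\le4.5\,\eta,$$

so $\phi<0.1$.

Suppose that a second outside point $y'$ points into the same clump. By symmetry we may assume that $\ell'=\|y'-c_i\|\le\ell$. The angle between $y-c_i$ and $y'-c_i$ is less than $0.2$, and therefore

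$$\|y-y'\|^2\le\ell^2+\ell'^2-1.9\,\ell\ell'\le(\ell-0.45\,\ell')^2.$$

Since $\ell'\ge f(c_i)$, the point $y'$ is closer to $y$ than any point of the clump. So $y\to y'$ is an arrow, and it is retained whenever the arrow from $y$ into the clump is retained.

Now take a path between outside points in the new graph. Each of its visits to a clump can be replaced by a direct arrow between outside points, or omitted. By the previous step, all arrows of the resulting path belong to the old graph, and their balls avoid $B(w,1)$. $\square$
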